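# A Short Proof of the Context Window Formula for Contextual Recursive Cascade Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micheli, Sona and Sperduti found a closed expression for the context window of a state variable in Contextual Recursive Cascade Correlation (CRCC), that is, for the set of state variables on which it depends. We prove their theorem in full generality by counting the child-to-parent steps of a walk in the input graph. The proof needs no auxiliary lemma and no induction on the graph or on the hidden units. It also yields the exact number of units needed for a window to cover the graph.

## 1 Introduction

Recursive neural networks compute the state of a vertex of an acyclic graph from the states of its children [1]. Recursive Cascade Correlation (RCC) [7] builds such a network one hidden unit at a time. Its contextual version, CRCC [4], also lets each new unit read the earlier units at the parents of the vertex. The computational power of CRCC is studied in [6, 2], and the context of a related model for general graphs in [3].

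Since information in CRCC travels along edges in both directions, it is natural to ask which state variables reach a given one. Micheli, Sona and Sperduti answered this question in [5, Theorem 1]. They treat the first two units in two lemmas, each proved by induction on the vertices. The general case is then a double induction on vertices and units, which also uses the nesting of successive windows. We know of no simpler published proof, although we have not been able to compare with the full texts of [6, 2].

The purpose of this note is to replace these inductions with one observation: unit $k$ at vertex $v$ depends on unit $i$ at vertex $u$ if and only if some nonempty walk from $v$ to $u$ moves from a child to a parent exactly $k-i$ times. The tools are familiar. Unfolding a recursive network over its input is standard [1]. Paths in a computation graph were related to walks in the input graph by Xu et al. [8, Theorem 1], for graph convolutional networks. Lengthening a walk by crossing an edge back and forth is folklore in graph theory. The formula belongs to [5], and our contribution is to derive it in this way.

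## 2 Structured Domains and Walks

As in [5], an input $\mathcal D$ is a finite directed positional acyclic graph (DPAG). Each vertex $v$ has a label $\boldsymbol l(v)$, a set $\mathrm{out\_set}(v)$ of children and a set $\mathrm{in\_set}(v)$ of parents. The children occupy distinct positions in a list of fixed positive length, and so do the parents. Some positions may be vacant. There is a supersource $s$, from which a directed path leads to every vertex $v$, and $\mathrm{dist}(s,v)$ is the least length of such a path.

A *walk* from $v$ to $u$ is a sequence $v=v_0,v_1,\dots,v_n=u$ in which each $v_t$, $t\ge1$, is either a child of $v_{t-1}$ (a *down step*) or a parent of $v_{t-1}$ (an *up step*). Vertices and edges may be repeated. The walk is *nonempty* if $n\ge1$.

## 3 Recursive Models

A network with $m$ hidden units has state variables $x_1(v),\dots,x_m(v)$ at each vertex $v$. The operator $\boldsymbol q^{-1}$ replaces a variable at $v$ by the list of the corresponding variables at the children of $v$, and $\boldsymbol q^{+1}$ does the same for the parents. Vacant positions are filled with a constant $x_0$, the null state. The CRCC model [5, eqs. (3), (4)] is

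$$x_j(v)=\tau_j\big(\boldsymbol l(v),\ \boldsymbol q^{-1}[x_1(v),\dots,x_j(v)],\ \boldsymbol q^{+1}[x_1(v),\dots,x_{j-1}(v)]\big),\qquad 1\le j\le m, \tag{1}$$

where the last list is empty for $j=1$. The RCC model omits the last list for every $j$.

Write $x_j(w)\to x_h(z)$ when the state variable $x_h(z)$ is an argument in the equation for $x_j(w)$. Thus eq. (1) says that $x_j(w)\to x_h(z)$ holds exactly when

$$z\text{ is a child of }w\text{ and }h\le j,\qquad\text{or}\qquad z\text{ is a parent of }w\text{ and }h<j. \tag{2}$$

As in [5], dependence refers to these arguments, whatever functions $\tau_j$ are chosen.

## 4 Determination of Context by Walks

We first recall the notation in which the formula is stated. For a set $V$ of vertices, $\mathrm{in\_set}(V)$ and $\mathrm{out\_set}(V)$ are the sets of all parents and of all children of members of $V$. The set ${\downarrow}V$ consists of $V$ and all its descendants, and ${\downarrow}v={\downarrow}\{v\}$. We write $({\downarrow}\mathrm{in\_set})^p$ for the $p$-th iterate of the map $V\mapsto{\downarrow}\mathrm{in\_set}(V)$, and $x_i.V$ for $\{x_i(u)\mid u\in V\}$.

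**Definition 1 (Context Window [5]).** *The context window $\mathcal C(x_k(v))$ consists of the state variables on which $x_k(v)$ depends directly or indirectly. In other words, it contains $x_i(u)$ if and only if there is a chain $x_k(v)\to\cdots\to x_i(u)$ with at least one arrow.*

**Theorem 1 ([5, Theorem 1]).** *In the CRCC model, for every vertex $v$ of a DPAG and every $1\le k\le m$,*

$$\mathcal C(x_k(v))=\bigcup_{i=1}^{k-1}x_i.({\downarrow}\mathrm{in\_set})^{k-i}({\downarrow}v)\ \cup\ x_k.{\downarrow}\mathrm{out\_set}(v). \tag{3}$$

*Proof.* The operator $\mathrm{in\_set}$ takes one up step, $\mathrm{out\_set}$ takes one down step, and $\downarrow$ takes any number of down steps, possibly none. So for $p\ge1$ the set $({\downarrow}\mathrm{in\_set})^{p}({\downarrow}v)$ consists of the ends of the walks from $v$ with exactly $p$ up steps. Likewise, ${\downarrow}\mathrm{out\_set}(v)$ consists of the ends of the nonempty walks from $v$ with no up step. Hence eq. (3) asserts that

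$$x_i(u)\in\mathcal C(x_k(v))\iff\text{some nonempty walk from }v\text{ to }u\text{ has exactly }k-i\text{ up steps}. \tag{4}$$

Given such a walk, start at $v$ with index $k$, keep the index at each down step, and lower it by one at each up step. By (2), this is a chain from $x_k(v)$ to $x_i(u)$.

Conversely, the vertices of a chain from $x_k(v)$ to $x_i(u)$ form a nonempty walk from $v$ to $u$. By (2), the index never rises and it falls at every up step, so the walk has at most $k-i$ up steps. Going back along its last edge and returning to $u$ adds exactly one up step. Repeat this until there are $k-i$. □

The cases $k=1$ and $k=2$ are Lemmas 1 and 2 of [5].

*Remark (the null state).* We have not counted the constant $x_0$ as a state variable. In [5] it is recorded by the convention $x_j.\emptyset=\{x_0\}$, used together with the rule $x_j.V\cup x_j.Z=x_j.(V\cup Z)$. Taking $Z=\emptyset$ shows that $x_0$ must then be either disregarded or included in every set $x_j.V$. Eq. (3) holds under the second reading too. The right side gains just $x_0$. So does the left side, because $x_0$ has no arguments and is always reached by descending from $v$ to a leaf with the index fixed at $k$.

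The equivalence (4) also shows how the window grows as units are added. Say that a window *involves* a vertex $u$ if it contains $x_i(u)$ for some $i$. Let $\delta(v)$ be the least number of up steps in a walk from $v$ to $s$. Reversing a shortest path from $s$ to $v$ gives $\delta(v)\le\mathrm{dist}(s,v)$.

**Proposition 1.** *The window $\mathcal C(x_h(v))$ involves every vertex other than $v$ if and only if $h>\delta(v)$. It involves $v$ itself if and only if $h\ge2$ and $\mathcal D$ has more than one vertex.*

*Proof.* By (4), the window involves $u$ exactly when some nonempty walk from $v$ to $u$ has fewer than $h$ up steps. If $h>\delta(v)$, we reach any $u\ne v$ by walking to $s$ with $\delta(v)$ up steps and then descending. For the converse, take $u=s$ if $v\neq s$, and note that $\delta(s)=0<h$.

A nonempty walk from $v$ to itself needs an edge at $v$ and, by acyclicity, an up step. If $\mathcal D$ has more than one vertex, the supersource guarantees an edge at $v$. Crossing that edge and returning takes exactly one up step. □

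**Proposition 2.** *Let $\mathcal D$ have more than one vertex. Then $\mathcal C(x_h(v))$ involves all vertices of $\mathcal D$, for every $v$, if and only if $h>\max_v\delta(v)$.*

*Proof.* By acyclicity, $\delta(v)\ge1$ for $v\ne s$, so the inequality implies $h\ge2$. Now apply Proposition 1 at each vertex. □

Propositions 1 and 2 of [5] give sufficient conditions with $\mathrm{dist}(s,v)$ in place of $\delta(v)$. The gap can be arbitrarily large. Take a directed path $s=v_0,\dots,v_n$ and add a common child of $s$ and $v_n$. Every vertex can descend to this child and then step up to $s$. Two units therefore suffice, although $\mathrm{dist}(s,v_n)=n$.

Finally, the window of the non-contextual model is obtained by forbidding up steps.

**Theorem 2 ([5, Theorem 2]).** *In the RCC model, for every vertex $v$ of a DPAG and every $1\le k\le m$,*

$$\mathcal C_{RCC}(x_k(v))=\bigcup_{i=1}^{k}x_i.{\downarrow}\mathrm{out\_set}(v).$$

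*Proof.* Only the first alternative in (2) remains. A chain from $x_k(v)$ to $x_i(u)$ therefore has $i\le k$ and follows a nonempty walk of down steps. Conversely, given such a walk and $i\le k$, we obtain a chain by giving index $k$ to its first vertex and index $i$ to all the others. □

## 5 Conclusion

The context window formula for CRCC describes the walks in the input graph with a prescribed number of up steps. Each up step lowers the unit index by at least one, and any further drop in the index can be matched by crossing an edge back and forth. These two facts prove the formula for all units and all vertices at once. They also show that the number of units needed to cover a graph is determined by the fewest up steps that lead to the supersource, which may be far smaller than the distance from it.
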